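# Exact Worst-Case False Alarm Rates in Metric Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity classifier raises an alarm at every point farther than γ from a sample of n normal points. Kontorovich, Hendler and Menahem bounded its false alarm rate through the doubling dimension. We determine the worst case. In every separable metric space and for every convex nondecreasing cost, the largest expected cost of the false alarm rate equals that of the ordinary missing mass on k letters, where k is the γ-packing number of the normal set.

It follows that, with probability at least 1 − δ, the false alarm rate is at most Λ/n for an explicit Λ ≤ k/e + 0.69√(k ln(1/δ)) + ln(1/δ). The leading term is smaller by a factor of e than the one given by the sharpest compression bounds. We prove a lower bound of (Λ − 15√Λ)/(n + eΛ) for all detectors that never miss an anomaly. This determines the sample complexity, including its constant, for every ratio of k to ln(1/δ). To first order, the upper bound also holds for all sample sizes and all radii at once.

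## 1 Introduction

An anomaly detector must often be trained on normal data alone. If one missed anomaly is catastrophic, the detector can accept only those points that the training data certify, and its quality is measured by how often it rejects a normal point. An operator of such a system needs to know how much data will keep these false alarms within budget.

Kontorovich, Hendler and Menahem [10] posed this problem in a metric space 𝒳 of diameter Δ, where anomalies lie farther than γ from all normal points. Their *proximity classifier* $f_{n,\gamma}$ accepts exactly the points within distance γ of the sample. Write $L=\ln(1/\delta)$. Their main theorem states that, with probability at least 1 − δ, the false alarm rate satisfies

$$\mathrm{FA}(f_{n,\gamma})=O\Big(\frac{D\log(n/D)\log n+L}{n}\Big),\qquad D=\lceil 8\Delta/\gamma\rceil^{\mathrm{ddim}(\mathcal X)+1}.$$

We show that the worst case is governed by the γ-packing number k ≤ D of the normal set. For any convex nondecreasing cost, a least favorable distribution can be found among those supported on k separated points (Theorem 1). From this extremal principle we derive the bound

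$$\mathrm{FA}(f_{n,\gamma})\le\frac{\Lambda(k,L)}{n}\le\frac1n\Big(\frac ke+\frac{\sqrt{2(e-1)}}{e}\sqrt{kL}+L\Big),\tag{1}$$

valid with probability at least 1 − δ (Theorem 2). The function Λ is defined in (3). It is optimal up to a factor 1 + o(1) whenever k ≥ 2, δ ≤ 1/6, k + L → ∞ and n/(k + L) → ∞ (Theorem 3). None of the three coefficients on the right of (1) can be lowered. The sample size and the radius may also be chosen from the data at no first-order cost (Theorem 4).

**Related work.** The order (k + L)/n is already obtainable from known techniques. A greedy γ-net of the sample is a stable compression scheme of size at most k, so the results of Bousquet et al. [3] and Hanneke and Kontorovich [8] apply. The sharpest such result that we know is that of Campi and Garatti [4]. For a compression of size k, their bound is at least k/n and at most

$$\frac1n\Big(k+2\sqrt{k+1}\,\big(\sqrt{\ln(k+1)}+4+\sqrt L\big)+L\Big).$$

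Alternatively, the proximity classifier makes at most k mistakes when run online. Martingale arguments in the style of Littlestone [11] and Maurer [13, Theorem 2.2] then give the order (k + L)/n, and they can be made uniform in n. All of these bounds place a coefficient of at least 1 on k/n. We show that the true coefficient is 1/e.

For the discrete metric, the false alarm rate is the *missing mass*, whose concentration is studied in [1, 14]. Berend and Kontorovich [2] found the distributions that maximize its mean, and Skorski [16] studied its maximal variance. Discrete results can be carried to a metric space by partitioning it into sets of small diameter, as in [9], but the loss can be unbounded. For example, on the unit sphere of $\ell_2$ with $\gamma=\sqrt3$ we have k = 2, because the squared distances among three unit vectors sum to at most 9. Yet by the Lusternik–Schnirelmann theorem, no finite family of sets of diameter at most γ covers the sphere. Theorem 1 gives a reduction to the discrete case with no loss.

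A separate line of work estimates the uncovered mass from the sample [5, 7, 13]. Such estimates, like bounds in terms of the observed size of a net, adapt to easy distributions. Our subject is the guarantee available before the data are seen.

Our main tool is to shift mass between adjacent points, an idea from Motzkin and Straus's proof of Turán's theorem [15]. Mannor and Shamir [12] showed that in a graph with independence number k, the sum over vertices of the ratio of a vertex's mass to that of its closed neighborhood is at most k. For finitely supported distributions, this already bounds the *mean* false alarm rate by k/(en). The new point here is that mass shifting controls all convex nondecreasing functionals of the false alarm rate.

**Definitions and notation.** All metric spaces are separable and all measures are Borel. A set is *γ-separated* if its distinct points are at distance greater than γ. Let $\mathcal P_k$ be the simplex of probability vectors on k letters. For $p\in\mathcal P_k$, the missing mass $U_n(p)$ is the total probability of the letters absent from n independent draws from p. A *cost* is a continuous, convex, nondecreasing function $\varphi:[0,1]\to\mathbb R$. We write $\bar\Phi$ for the standard normal upper tail, and put

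$$\mathrm{kl}(q\|u)=q\ln\frac qu+(1-q)\ln\frac{1-q}{1-u},\qquad \sigma^2=\frac{e-1}{e^2}.$$

**Paper outline.** Section 2.1 fixes the model and introduces Λ. Section 2.2 proves the extremal principle. Sections 2.3 and 2.4 give the upper and lower bounds for known γ, and Section 2.5 treats data-dependent radii. Section 3 lists what remains open.

## 2 Theoretical results

### 2.1 Preliminaries

We use the model of [10]. The space consists of normal points $\mathcal X_+$ and anomalies $\mathcal X_-$, with

$$d(\mathcal X_+,\mathcal X_-)>\gamma.\tag{2}$$

The points $X_1,X_2,\dots$ are drawn independently from an unknown distribution P on $\mathcal X_+$, and $S_n=\{X_1,\dots,X_n\}$. By (2), the proximity classifier misses no anomaly. Its false alarm rate is

$$M_n=M_n(\gamma)=P\{x:d(x,S_n)>\gamma\}.$$

The *packing number* k = k(γ) is the largest size of a γ-separated subset of $\mathcal X_+$. Our only geometric assumption is that k is finite. The upper bounds on $M_n$ below hold for every γ ≥ 0 and do not use (2).

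In a doubling space with 0 < γ ≤ Δ, halving the radius $\lceil\log_2(2\Delta/\gamma)\rceil$ times produces a cover by balls of radius at most γ/2. Each ball holds at most one point of a separated set, so $k\le(4\Delta/\gamma)^{\mathrm{ddim}(\mathcal X)}\le D$.

For 0 < θ < 1, k > 0 and L ≥ 0, define

$$\psi(\theta)=\ln\Big(1+\theta(1-\theta)^{(1-\theta)/\theta}\Big),\qquad \Lambda(k,L)=\inf_{0<\theta<1}\frac{k\psi(\theta)+L}{\theta}.\tag{3}$$

By continuity, set ψ(0) = 0 and ψ(1) = ln 2. The function Λ is an infimum of linear forms with positive coefficients. It is therefore concave, nondecreasing in each argument, and homogeneous of degree one.

**Lemma 1.**

(a) *The function ψ is convex, and $e^{\psi(\theta)}=\max_{\lambda\ge0}\big(1-e^{-\lambda}+e^{-(1-\theta)\lambda}\big)$.*

(b) *We have $k/e+L\le\Lambda(k,L)\le\min\{k/e+\sigma\sqrt{2kL}+L,\ k\ln2+L\}$.*

(c) *For all k > 0 and L ≥ 0, there are λ ≥ 1 and q ∈ [1/e, 1) with $k\,\mathrm{kl}(q\|e^{-\lambda})=L$ and $kq\lambda=\Lambda(k,L)$.*

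*Proof.* (a) Differentiation shows that the maximum is attained at $\lambda_\theta=-\ln(1-\theta)/\theta\ge1$. Put $u=e^{-\lambda_\theta}$ and $v=e^{-(1-\theta)\lambda_\theta}=(1-\theta)^{(1-\theta)/\theta}$. Then u = (1 − θ)v, so the maximum is $1+\theta v=e^{\psi(\theta)}$. For fixed λ, the expression being maximized is the moment generating function of λ times a Bernoulli$(e^{-\lambda})$ variable. Hence ψ is a supremum of convex functions.

(b) Taking λ = 1 and applying Jensen's inequality gives ψ(θ) ≥ θ/e, which proves the lower bound. Letting θ → 1 gives Λ ≤ k ln 2 + L. For the remaining bound, expand

$$ev=\exp\Big(\sum_{j\ge1}\frac{\theta^j}{j(j+1)}\Big)=\sum_{j\ge0}a_j\theta^j,\qquad ja_j=\sum_{i=1}^j\frac{a_{j-i}}{i+1}.\tag{4}$$

Here $a_0=1$, $a_1=1/2$ and $a_2=7/24$. For j ≥ 3, induction gives $ja_j\le\frac1{j+1}+\frac{j-1}4\le\frac j4$. Thus $a_j\le7/24<e\sigma^2/2$ for all j ≥ 2. Put $y=\frac\theta e+\frac{\sigma^2\theta^2}{2(1-\theta)}$. Since $1/e=1/e^2+\sigma^2$,

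$$e^{\psi(\theta)}=1+\theta v\le1+y+\frac{\theta^2}{2e^2}\le1+y+\frac{y^2}2\le e^y.$$

With r = θ/(1 − θ), it follows that

$$\frac{k\psi(\theta)+L}\theta\le\frac ke+L+\frac{k\sigma^2r}2+\frac Lr.$$

Taking the infimum over r > 0 proves the claim.

(c) If L = 0, take λ = 1 and q = 1/e. Otherwise consider $\lambda=\lambda_\theta$ and q = v/(1 + θv). We have $q/u=e^{\theta\lambda-\psi(\theta)}$ and $(1-q)/(1-u)=e^{-\psi(\theta)}$. Thus q < 1 and

$$\mathrm{kl}(q\|u)=\theta q\lambda-\psi(\theta).$$

This expression is continuous in θ, tends to 0 as θ → 0, and tends to ∞ as θ → 1. Choose θ so that it equals L/k. Then $\Lambda\le(k\psi(\theta)+L)/\theta=kq\lambda$.

The convex function $s\mapsto\ln(1-u+ue^{s\lambda})$ lies below ψ, meets it at θ, and has slope qλ there. Hence $\psi(s)\ge sq\lambda-L/k$ for all s, which gives Λ ≥ kqλ.

Finally, (4) yields $1/q=\theta+1/v\le\theta+e^{1-\theta/2}$. The right side is convex in θ and is at most e at both ends of [0, 1], so q ≥ 1/e. □

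### 2.2 Least favorable distributions

We begin with a finite undirected graph, in which each vertex *covers* itself and its neighbors. For a distribution p on the vertices, let $R_n(p)$ be the p-mass left uncovered by n independent draws from p.

**Lemma 2.** *Let x and y be distinct adjacent vertices of positive mass, and put $\beta=p_x/(p_x+p_y)$. Let $p^x$ be obtained from p by moving the mass of y to x, and $p^y$ by moving the mass of x to y. Then for every n and every cost φ,*

$$\mathbf E\varphi(R_n(p))\le\beta\,\mathbf E\varphi(R_n(p^x))+(1-\beta)\,\mathbf E\varphi(R_n(p^y)).$$

*Proof.* Draw a sample from p, and let R be its uncovered mass. Let Y be the sequence obtained by replacing every occurrence of x or y with a symbol ∗. For w ∈ {x, y}, writing w in place of each ∗ turns Y into an independent sample from $p^w$. Let $R^w$ be the $p^w$-mass that this sample leaves uncovered. Both $R^x$ and $R^y$ are functions of Y, and it suffices to show that

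$$\mathbf E[\varphi(R)\mid Y]\le\beta\varphi(R^x)+(1-\beta)\varphi(R^y).\tag{5}$$

Suppose that Y contains no ∗. Then the three samples coincide. Since $p=\beta p^x+(1-\beta)p^y$, we have $R=\beta R^x+(1-\beta)R^y$, and (5) follows from convexity.

Suppose that Y contains a ∗, and let w be the vertex hidden by the first one. Given Y, we have w = x with probability β. Every vertex of the sample defining $R^w$ occurs in the original sample, so its uncovered set contains the original uncovered set. It contains neither x nor y, because w covers both. Since p and $p^w$ agree outside {x, y}, we get $R\le R^w$. Now (5) follows from monotonicity. □

**Theorem 1.** *Let $\mathcal X_+$ have γ-packing number k < ∞. For every distribution P on $\mathcal X_+$, there is a probability measure ν on $\mathcal P_k$ such that, for all n ≥ 1 and all costs φ,*

$$\mathbf E\varphi(M_n)\le\int\mathbf E\varphi(U_n(p))\,d\nu(p).\tag{6}$$

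*Consequently,*

$$\max_P\mathbf E\varphi(M_n)=\max_{p\in\mathcal P_k}\mathbf E\varphi(U_n(p)).\tag{7}$$

*Proof.* First consider a finite graph whose independent sets have size at most k. We prove (6) for $R_n(p)$ by induction on the size of the support of p. If the support is independent, then $R_n(p)$ is the missing mass on at most k letters, and ν is a point mass. Otherwise, apply Lemma 2 to two adjacent vertices of the support. Both $p^x$ and $p^y$ have smaller support, and we mix their measures with weights β and 1 − β. This construction depends on neither n nor φ.

For general P, draw $Z_1,Z_2,\dots$ independently from P. Let $G_N$ be the graph on {1, …, N} that joins distinct i and j when $d(Z_i,Z_j)\le\gamma$. Its independent sets have size at most k. Draw n uniform vertices, independently of each other and of the $Z_i$, and let $R_{n,N}$ be the fraction of vertices left uncovered. Averaging the finite result over the finitely many possible graphs gives a measure $\nu_N$ with

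$$\mathbf E\varphi(R_{n,N})\le\int\mathbf E\varphi(U_n(p))\,d\nu_N(p)\qquad\text{for all }n,\varphi.$$

Fix n and let N → ∞. The n drawn vertices are distinct with probability tending to one. Conditionally on this event, $R_{n,N}$ has the law of

$$\frac1N\,\#\big\{n<j\le N:\ d(Z_j,\{Z_1,\dots,Z_n\})>\gamma\big\}.$$

By the law of large numbers, applied given $Z_1,\dots,Z_n$, this converges almost surely to a copy of $M_n$. Thus $\mathbf E\varphi(R_{n,N})\to\mathbf E\varphi(M_n)$.

Since $\mathcal P_k$ is compact, a subsequence of $(\nu_N)$ converges weakly to some ν. The map $p\mapsto\mathbf E\varphi(U_n(p))$ is continuous, being a sum of continuous terms over the $k^n$ possible samples. Passing to the limit along the subsequence proves (6).

This also proves "≤" in (7). For the reverse inequality, place a maximizing p on a γ-separated set of size k. Then $M_n=U_n(p)$. □

For known γ, the risk defined in [10] is $\mathbf EM_n$. The bound on it in [10, Theorem 2] can now be replaced by an identity.

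**Corollary 1.** *For every n ≥ 1 and every normal set with packing number k,*

$$\max_P\mathbf EM_n=\max_{0\le t\le1/k}\Big[(k-1)t(1-t)^n+\big(1-(k-1)t\big)\big((k-1)t\big)^n\Big]\le\frac k{en}.$$

*Proof.* By (7), the left side is the maximum of $\sum_ip_i(1-p_i)^n$ over $\mathcal P_k$. Each term is at most 1/(en). By [2, Theorem 5(i)], a maximizer has the form $p_1=\dots=p_{k-1}\le p_k$ after reordering. □

*Remark 1.* In [2, Theorem 8] and [10, Theorem 3], the bound on the mean is stated with the number of γ-balls needed to cover the space in place of k. That statement needs balls of radius γ/2. To see this, take k ≥ 2 points at mutual distance 2γ and a center at distance γ from each. One γ-ball covers this space. However, the uniform distribution on the k outer points has $\mathbf EM_k=(1-1/k)^k\ge1/4>1/(ek)$.

### 2.3 Known separation distance

After Theorem 1, only estimates on k letters are needed. The comparison with independent indicators in the next proof is familiar from McAllester and Ortiz [14].

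**Lemma 3.** *For $p\in\mathcal P_k$, 0 < θ < 1 and 0 < t ≤ n, the variable $U=U_n(p)$ satisfies*

$$\mathbf Ee^{\theta tU}\le e^{k\psi(\theta)},\qquad \mathbf E\big[Ue^{\theta tU}\big]\le e^{k\psi(\theta)}\sum_{i=1}^kp_ie^{-(1-\theta)tp_i}.$$

*Proof.* Let $\xi_i$ indicate that letter i is absent, and put $c_i=e^{\theta tp_i}-1\ge0$. Then $e^{\theta tU}=\prod_i(1+c_i\xi_i)$. For every set A of letters,

$$\mathbf E\prod_{i\in A}\xi_i=\Big(1-\sum_{i\in A}p_i\Big)^n\le\prod_{i\in A}e^{-tp_i}.$$

Expanding the product gives $\mathbf Ee^{\theta tU}\le\prod_i(1+c_ie^{-tp_i})$. By Lemma 1(a), each factor is at most $e^{\psi(\theta)}$.

Similarly, $\xi_ie^{\theta tU}=e^{\theta tp_i}\xi_i\prod_{j\ne i}(1+c_j\xi_j)$ has mean at most $e^{-(1-\theta)tp_i}e^{(k-1)\psi(\theta)}$. Multiply by $p_i$, sum over i, and use ψ ≥ 0. □

**Theorem 2.** *Let $\mathcal X_+$ have γ-packing number k, let 0 < δ < 1, and put L = ln(1/δ). For every P and every n ≥ 1, with probability at least 1 − δ,*

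$$\mathrm{FA}(f_{n,\gamma})\le\frac{\Lambda(k,L)}n\le\frac1n\min\Big\{\frac ke+\sigma\sqrt{2kL}+L,\ \ k\ln2+L\Big\}.$$

*Proof.* Apply Theorem 1 with $\varphi(x)=e^{\theta nx}$, and Lemma 3 with t = n. This gives $\mathbf Ee^{\theta nM_n}\le e^{k\psi(\theta)}$. By Markov's inequality,

$$\Pr\Big(nM_n>\frac{k\psi(\theta)+L}\theta\Big)\le\delta.$$

Let the threshold decrease to its infimum Λ(k, L), and then apply Lemma 1(b). □

For example, with k = 1000 and δ = 0.01, the false alarm rate is at most 419/n. The compression bound for size k is at least 1000/n.

### 2.4 Optimality of the classification rule

The lower bound holds in every normal set of the given packing number. It uses distributions with one heavy atom and many equal light ones, as in [2]. We also need an inequality of Zubkov and Serov [17]: for integers 1 ≤ j < m and 0 < u < 1,

$$\Pr(\mathrm{Bin}(m,u)\ge j)\ge\bar\Phi\Big(\operatorname{sgn}(j/m-u)\sqrt{2m\,\mathrm{kl}(j/m\,\|\,u)}\Big).\tag{8}$$

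**Theorem 3.** *Let $\mathcal X_+$ have γ-packing number k ≥ 2, let 0 < δ ≤ 1/6, and put L = ln(1/δ) and Λ = Λ(k, L). For every n ≥ 1, there is a distribution P on $\mathcal X_+$ such that*

$$\Pr\Big(M_n\ge\frac{\Lambda-15\sqrt\Lambda}{n+e\Lambda}\Big)>\delta.$$

*Proof.* We may assume Λ > 225, since otherwise the claim is trivial. Given 1 ≤ m < k and λ > 0, choose m + 1 separated points. Give m of them mass λ/(n + mλ) each, and give the last one mass n/(n + mλ).

Let T be a Poisson variable with mean n + mλ, independent of the sample sequence. Among the first T draws, the counts of the atoms are independent Poisson variables. The light atoms have mean count λ and the heavy atom has mean count n. A Poisson variable with integer mean n has median n [6], so the heavy count is at least n with probability at least 1/2. In that case T ≥ n, and every atom absent from the first T draws is absent from $S_n$. Therefore

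$$\Pr\Big(M_n\ge\frac{j\lambda}{n+m\lambda}\Big)\ge\frac12\Pr\big(\mathrm{Bin}(m,e^{-\lambda})\ge j\big).$$

It remains to find m, λ and j such that

$$\Pr\big(\mathrm{Bin}(m,e^{-\lambda})\ge j\big)\ge3\delta,\qquad m\lambda\le e\Lambda,\qquad j\lambda\ge\Lambda-15\sqrt\Lambda.\tag{9}$$

*Case 1: $k\le\sqrt\Lambda$.* Take m = j = 1 and λ = L − ln 3 > 0. The probability in (9) equals 3δ. Lemma 1(b) gives Λ − k ln 2 − ln 3 ≤ λ ≤ Λ, which implies the other two conditions.

*Case 2: $k>\sqrt\Lambda$.* Define z ≥ 0 by $\bar\Phi(z)=3\delta$, and put $L'=z^2/2$. The estimates $(2\pi)^{-1/2}e^{-(z+1)^2/2}\le\bar\Phi(z)\le e^{-z^2/2}$, together with L ≥ ln 6, give

$$0\le L-L'\le\sqrt{2L}+\tfrac12+\ln(3\sqrt{2\pi})\le4\sqrt L.\tag{10}$$

Let m = k − 1 ≥ 15, take λ and q from Lemma 1(c) for the pair (m, L′), and set j = ⌊mq⌋. Then 1 ≤ j < m. The signed root in (8) is increasing in j/m. At $q\ge e^{-\lambda}$ it equals $\sqrt{2L'}=z$. Since j/m ≤ q, the first condition of (9) holds. The second holds because $m\lambda=\Lambda(m,L')/q\le e\Lambda$.

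For the third condition, homogeneity and monotonicity give $\Lambda(m,L')\ge(1-1/k)\Lambda(k,L')$. Also λ ≤ eΛ/m ≤ 2eΛ/k. Hence

$$j\lambda\ge\Lambda(m,L')-\lambda\ge\Lambda(k,L')-\frac{(1+2e)\Lambda}k\ge\Lambda(k,L')-7\sqrt\Lambda.$$

Now use the concavity of Λ(k, ·), the value Λ(k, 0) = k/e, inequality (10) and Lemma 1(b):

$$\Lambda-\Lambda(k,L')\le\frac{L-L'}L\Big(\Lambda-\frac ke\Big)\le4\big(\sqrt k+\sqrt L\big)\le4\sqrt{(1+e)\Big(\frac ke+L\Big)}\le8\sqrt\Lambda.$$

The last two displays prove the third condition. □

Call a detector *safe* if its decision on x is a function of γ and of the distances among $x,X_1,\dots,X_n$, and if it almost surely accepts no anomaly in any instance satisfying (2). Let $n^*(\varepsilon,\delta)$ be the least n for which some safe detector has false alarm rate at most ε with probability at least 1 − δ, under every P on $\mathcal X_+$.

**Corollary 2.** *Under the assumptions of Theorem 3, for every 0 < ε < 1,*

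$$\frac\Lambda\varepsilon\Big(1-\frac{15}{\sqrt\Lambda}-e\varepsilon\Big)\le n^*(\varepsilon,\delta)\le\Big\lceil\frac\Lambda\varepsilon\Big\rceil.$$

*In particular, $n^*=(1+o(1))\Lambda/\varepsilon$ as ε → 0 and k + L → ∞, uniformly over all normal sets.*

*Proof.* The proximity classifier is safe, so Theorem 2 gives the upper bound.

For the lower bound, suppose that $d(x,S_n)>\gamma$. The instance with normal set $S_n$, uniform distribution on $S_n$, and the single anomaly x satisfies (2). It produces the given sample with positive probability, so a safe detector must reject x. Every safe detector therefore has false alarm rate at least $M_n$. Theorem 3 now forces $(\Lambda-15\sqrt\Lambda)/(n^*+e\Lambda)\le\varepsilon$. □

**Corollary 3.** *Let a, b, c ≥ 0. Suppose that $nM_n\le ak+b\sqrt{kL}+cL$ holds with probability at least $1-e^{-L}$ for all k, L, n and P. Then a ≥ 1/e and c ≥ 1. If a = 1/e, then also $b\ge\sigma\sqrt2$.*

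*Proof.* Letting n → ∞ in Theorem 3 gives $ak+b\sqrt{kL}+cL\ge\Lambda-15\sqrt\Lambda$ for k ≥ 2 and L ≥ ln 6. By Lemma 1(b), sending k → ∞ gives a ≥ 1/e, and sending L → ∞ gives c ≥ 1.

For the last claim, put mass 1/n on each of k − 1 separated points and the remaining mass on a k-th. As n → ∞, the variable $nM_n$ converges in law to Bin(k − 1, 1/e). If a = 1/e, letting k → ∞ and applying the central limit theorem gives $\bar\Phi(b\sqrt L/\sigma)\le e^{-L}$. Letting L → ∞ yields $b^2\ge2\sigma^2$. □

### 2.5 Unknown separation distance

When γ is unknown, the radius must be selected from the data, as in [10, Section 2.5]. One may also wish to decide from the data when to stop sampling. The next theorem controls false alarms under any such choices. Its proof uses the fact that a single measure ν serves for all n in Theorem 1.

**Theorem 4.** *Fix P and 0 < δ < 1. For j ≥ 1, put $b_j=\ln(6j^3/\delta)$ and $\ell_j=b_j+\ln(3b_j)$. With probability at least 1 − δ, simultaneously for all n ≥ 1 and all γ ≥ 0 with k(γ) < ∞,*

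$$\mathrm{FA}(f_{n,\gamma})\le\frac{\Lambda\big(k(\gamma),\ell_{k(\gamma)}\big)}n.$$

*Proof.* First fix γ, and put k = k(γ) and $W=\sup_nnM_n$. The sequence $M_n$ is nonincreasing. Hence for every n and every 0 < θ < 1,

$$e^{\theta nM_n}-1=\theta\int_0^nM_ne^{\theta tM_n}\,dt\le\theta\int_0^\infty M_{\lceil t\rceil}e^{\theta tM_{\lceil t\rceil}}\,dt.$$

The right side does not depend on n, so it also bounds $e^{\theta W}-1$. For each t, the function $x\mapsto xe^{\theta tx}$ is a cost. By (6), Lemma 3 and Tonelli's theorem,

$$\mathbf Ee^{\theta W}\le1+\theta e^{k\psi(\theta)}\int\sum_{i=1}^k\int_0^\infty p_ie^{-(1-\theta)tp_i}\,dt\,d\nu(p)\le1+\frac{k\theta e^{k\psi(\theta)}}{1-\theta}\le\frac{ke^{k\psi(\theta)}}{1-\theta}.$$

Given ℓ > 0, apply this bound at cθ, where c = ℓ/(ℓ + 1). Convexity gives ψ(cθ) ≤ cψ(θ), and we have 1/(1 − cθ) ≤ ℓ + 1. By Markov's inequality,

$$\Pr\Big(W>\frac{k\psi(\theta)+\ell}\theta\Big)\le k(\ell+1)e^{-c\ell}\le k(\ell+1)e^{1-\ell}.$$

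Take $\ell=\ell_k$ and optimize the threshold over θ. Since $\ell_k+1\le2b_k+\ln3\le3b_k$, we obtain

$$\Pr\big(W>\Lambda(k,\ell_k)\big)\le ke^{1-b_k}=\frac{e\delta}{6k^2}.\tag{11}$$

Now let γ vary. For each finite value j taken by k(·), put $\gamma_j=\inf\{\gamma\ge0:k(\gamma)=j\}$. Monotonicity gives $k(\gamma_j)\ge j$. Equality holds because a finite $\gamma_j$-separated set remains separated at slightly larger radii. Whenever k(γ) = j, we have $M_n(\gamma)\le M_n(\gamma_j)$. It therefore suffices to apply (11) at the radii $\gamma_j$. The total failure probability is at most $e\pi^2\delta/36<\delta$. □

*Remark 2.* Put $h=\ell_k-L=O(\ln(k+L+1))$. By concavity and Lemma 1(b),

$$\Lambda(k,\ell_k)-\Lambda(k,L)\le\Lambda(k,h)-\Lambda(k,0)\le\sigma\sqrt{2kh}+h.$$

This is o(Λ(k, L)) as k + L → ∞. To first order, Theorem 4 thus matches the lower bound for a single n and a single γ. Avoiding missed anomalies still requires that the selected radius satisfy (2).

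## 3 Discussion and future work

Under convex costs, the worst case of metric anomaly detection is exactly the worst case of the missing mass problem on a largest packing. This yields the exact worst-case risk, and the asymptotically exact sample complexity of detection without missed anomalies.

Three questions remain. First, the indicator of a tail event is not convex, so our bounds on quantiles leave a gap of order $\sqrt\Lambda/n$ for large n. We do not know whether (7) holds for all nondecreasing φ, which would make the reduction exact for quantiles too. Second, when n is comparable to k + L, Theorem 1 is still exact, but Theorems 2 and 3 no longer agree to first order. Third, Lemma 2 relies on a single sample point being enough to cover its neighbors. Detectors that require several nearby sample points will need a different argument.
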